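\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Relative Entropy without Locality or Additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caticha derived the method of maximum relative entropy from three axioms: locality, coordinate invariance and subsystem independence. We show that the first is superfluous. Any upper semicontinuous ranking of posteriors that obeys the other two is the ranking by relative entropy. No functional form, additivity or numerical representation is assumed. For densities with finitely many values we also drop semicontinuity, and determine exactly which comparisons the two axioms force. The same argument removes additivity from the characterization of quantum relative entropy by Wilming, Gallego and Eisert. Finally, locality is also superfluous in Caticha's derivation of the reversed relative entropy.
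\end{abstract}

\section{Introduction}

The method of maximum entropy updates a prior $m$ by ranking the distributions allowed by the new information according to
\begin{equation}
S[p|m]=-\int dx\,p(x)\log\frac{p(x)}{m(x)} \label{S}
\end{equation}
and choosing the best. Why this ranking? Building on Shore and Johnson \cite{SJ} and on Skilling \cite{Skilling}, Caticha \cite{Caticha} gave an answer in three steps. Locality reduces an unknown functional to an integral $\int dx\,F(p(x),x)$. Coordinate invariance reduces $F$ to a function of one variable. Subsystem independence then gives a differential equation for that function.

The first step is the one that turns an infinite-dimensional problem into a tractable one. Some version of it appears in Csisz\'ar's treatment \cite{Csiszar}, in the later versions of Caticha's argument \cite{Vanslette,Caticha21}, and in the recent work of Tr\'esor, van de Laar and de Vries \cite{Tresor}. The debate on how independence should be formalized \cite{Uffink,JK19,JK26} also starts from the sum form that locality provides.

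A second line of work does without locality, but assumes that entropy is additive over independent systems. Acz\'el, Forte and Ng \cite{AFN} showed that symmetry, expansibility, additivity and subadditivity leave only combinations of the Shannon and Hartley entropies. Wilming, Gallego and Eisert \cite{WGE}, following Matsumoto \cite{Matsumoto}, characterized quantum relative entropy by continuity, data processing, additivity and superadditivity. Longo \cite{Longo} extended this to von Neumann algebras, assuming only lower semicontinuity. Gour \cite{Gour} replaced additivity by a cancellation principle: a comparison of guessing performance made with a common auxiliary system must persist without it. His argument needs noncommuting auxiliaries; with classical ones the R\'enyi divergences survive.

The purpose of this paper is to show that none of locality, additivity and cancellation is needed. Invariance and independence single out (\ref{S}) by themselves.

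The proof is constructive. Starting from one distribution we reach another, of higher entropy, by repeatedly relabeling the points and discarding correlations. The closest earlier results are those on correlated catalysis \cite{Mueller,RW,SS}, where such a conversion is carried out in the presence of a borrowed auxiliary state. They compare $p\otimes c$ with $p'\otimes c$, and additivity or cancellation is then needed to compare $p$ with $p'$. Here nothing is borrowed. The auxiliary system starts in its prior state, is active only with a very small probability, and is charged by the system itself.

The axioms and their consequences are stated in Section 2 and proved in Section 3. Section 4 treats quantum states, and Section 5 collects remarks on the hypotheses. Section 6 deals with Caticha's alternative third axiom, and Section 7 concludes.

\section{Two axioms for entropy}

A change of coordinates carries the ranking for one prior into the ranking for the transformed prior. Every atomless prior on a standard Borel space can be made uniform by a measurable change of coordinates. It is therefore enough to study one prior, the uniform one on the square $X=X_1\times X_2=[0,1]^2$. The candidate posteriors are the probability densities $p$ on $X$, and we ignore null sets. We write
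\[
D[p]=-S[p|1]=\int dx\,p\log p\in[0,\infty].
\]

A \emph{ranking} is a complete and transitive relation on densities. We write $p'\succsim p$ if $p'$ is at least as good as $p$, and use $\succ$ and $\sim$ for strict preference and ties. A \emph{relabeling} is a measurable bijection of $X$ that preserves the prior. A \emph{histogram} is a density with finitely many values. Every discrete problem is represented by histograms, with one cell for each outcome.

\medskip
\textbf{Axiom A: Coordinate invariance.} \emph{For every relabeling $T$, $p'\succsim p$ if and only if $p'\circ T\succsim p\circ T$.}
\medskip

\noindent This is Axiom 2 of \cite{Caticha} for transformations that preserve the prior. It does not assert that $p\circ T$ is tied with $p$; that will have to be proved.

Let $p^{\otimes}(x_1,x_2)=p_1(x_1)p_2(x_2)$ be the product of the marginals of $p$. We call the passage from $p$ to $p^\otimes$ a \emph{decorrelation}.

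\medskip
\textbf{Axiom B: Subsystem independence.} \emph{For every $p$, $p^\otimes\succsim p$. The preference is strict if $p$ is bounded and $p\neq p^\otimes$.}
\medskip

\noindent This is Axiom 3 of \cite{Caticha} in the form in which it is used there (Section 3.4): if the prior is a product and the information fixes both marginals, the product is selected.

The first theorem gives the exact content of these axioms for histograms. No regularity of the ranking is assumed. We write $|p>0|$ for the prior probability of the set where $p$ is positive.

\begin{theorem}\label{T1}
Let $p$ and $p'$ be histograms. If they differ by a relabeling, every ranking that obeys Axioms A and B ties them. Suppose they do not. If
\begin{equation}
D[p']<D[p]\qquad\text{and}\qquad |p'>0|\geq|p>0|, \label{cond}
\end{equation}
then every such ranking has $p'\succ p$. If (\ref{cond}) fails, some such ranking has $p\succ p'$.
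\end{theorem}

On strictly positive histograms, then, the only freedom is in breaking ties of the entropy. The remaining freedom disappears under a mild condition. For a ranking given by a functional, it follows from upper semicontinuity.

\medskip
\textbf{Condition C: Closure.} \emph{For every $p$, the set $\{p':p'\succsim p\}$ is closed in $L^1$.}
\medskip

\begin{theorem}\label{T2}
A ranking obeys Axioms A and B and Condition C if and only if it is the ranking by relative entropy:
\[
p'\succsim p\iff S[p'|1]\geq S[p|1].
\]
This remains true if Axiom A is imposed only for smooth area-preserving diffeomorphisms.
\end{theorem}

The entropy ranking obeys locality, so Axiom 1 of \cite{Caticha} becomes a consequence. Theorem \ref{T2} and its proof hold equally on a cube of any dimension $d\geq2$, with $X_2=[0,1]^{d-1}$.

\section{The proofs}

We first show that relabeling and decorrelation can imitate arbitrary noise. We then prove a conversion result for finite systems, from which both theorems follow.

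\subsection{Relabelings are ties}\label{ties}

We use two published facts. The group of all relabelings is simple (Fathi \cite{Fathi}). Every measure-preserving map of a cube of dimension at least two is an $L^2$ limit of smooth volume-preserving diffeomorphisms (Brenier and Gangbo \cite{BG}).

Let $N$ be the group of relabelings $T$ such that $p\circ T\sim p$ for all $p$. It contains the reflection $R:x_1\mapsto1-x_1$. Indeed, by Axiom A, $p\circ R\succ p$ is equivalent to $p\succ p\circ R$, so neither holds, and the ranking is complete. If $T\in N$ and $U$ is a relabeling, Axiom A turns $p\circ U\circ T\sim p\circ U$ into $p\circ UTU^{-1}\sim p$. Thus $N$ is a nontrivial normal subgroup, and so
\begin{equation}
p\circ T\sim p\quad\text{for every relabeling }T. \label{tie}
\end{equation}

Now suppose that Axiom A holds only for diffeomorphisms, and that Condition C holds. Write $T_n\to T$ if $p\circ T_n\to p\circ T$ in $L^1$ for all $p$. Since these composition operators are isometries, this convergence respects products and inverses. It follows from $L^2$ convergence of the maps, as one sees by approximating $p$ by continuous functions. If $T_n\in N$ and $T_n\to T$, Condition C gives $p\circ T\succsim p$ and $p\circ T^{-1}\succsim p$ for all $p$, so $T\in N$. Thus $N$ is closed. It contains $R$ and is normalized by the diffeomorphisms, which are dense. Hence it is normal, and (\ref{tie}) holds again.

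Measurable sets of equal measure are isomorphic, so two histograms with the same distribution of values differ by a relabeling. Under Condition C we have more:
\begin{equation}
p\sim\tilde p\quad\text{whenever $p$ and $\tilde p$ have the same distribution of values.} \label{law}
\end{equation}
To see this, match the sets on which $p$ and $\tilde p$ lie in $[k\varepsilon,(k+1)\varepsilon)$, for $k=0,1,\dots$. This gives a relabeling with $|p\circ T-\tilde p|\leq\varepsilon$. Hence $\tilde p\succsim p$, and symmetrically $p\succsim\tilde p$.

\subsection{Noise from independence}\label{noise}

The following device is a one-time pad. Cut $X_1$ into intervals $J_1,\dots,J_k$ of lengths $w_j>0$, and let $u(x_1)\in[0,1)$ be the relative position of $x_1$ in its interval. Let $\varphi_j\geq0$ be functions on the circle $\mathbb R/\mathbb Z$ with $\sum_jw_j\int\varphi_j=1$, and put
\begin{equation}
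P(x_1,x_2)=\varphi_j\big(u(x_1)+x_2\big)\qquad(x_1\in J_j). \label{pad}
\end{equation}
On the strip $J_j\times X_2$ the values of $P$ are distributed like those of $\varphi_j$. The marginals are $P_1=\int\varphi_j$ on $J_j$, and $P_2=1$.

It costs nothing to treat finite classical and quantum systems together. A \emph{system} is a pair $(\rho,\sigma)$ of density matrices on a finite-dimensional space, where the prior $\sigma$ is invertible. Let $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$. A \emph{chain} is a finite sequence of moves of two kinds:
\begin{align}
(\rho,\sigma)&\longmapsto(\Lambda\rho,\Lambda\sigma), \label{ch}\\
(\rho_{12},\sigma_1\otimes\sigma_2)&\longmapsto(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2). \label{dec}
\end{align}
Here $\Lambda$ is a channel (a completely positive, trace-preserving map) with $\Lambda\sigma$ invertible. Systems and chains are \emph{classical} if all states are diagonal and all channels act on them as stochastic matrices.

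A classical system defines a histogram, up to relabeling, which takes the value $\rho_i/\sigma_i$ on a cell of measure $\sigma_i$. This preserves $D$, and every histogram arises in this way. \emph{Each classical move acts on the histogram as a relabeling followed by a decorrelation.} For (\ref{dec}), take the cells to be rectangles. For (\ref{ch}), use (\ref{pad}) with $w_j=(\Lambda\sigma)_j$, letting $\varphi_j$ equal $\rho_i/\sigma_i$ on an arc of length $\Lambda_{ji}\sigma_i/w_j$. Then $P$ is a histogram of $(\rho,\sigma)$. Since $\int\varphi_j=(\Lambda\rho)_j/(\Lambda\sigma)_j$, its decorrelation $P^\otimes$ is a histogram of $(\Lambda\rho,\Lambda\sigma)$.

The main step is the following.

\begin{proposition}
If $\tau$ is invertible and $D(\tau\|\sigma')<D(\rho\|\sigma)$, some chain takes $(\rho,\sigma)$ exactly to $(\tau,\sigma')$. If both systems are classical, the chain can be chosen classical.
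\end{proposition}

The proof occupies the next two subsections. Every construction in them is classical when its data are. Distances between states are measured in the trace norm.

\subsection{Many copies}

\begin{lemma}\label{L1}
Let $\sigma,\tau$ be invertible and $\varepsilon>0$. There are an invertible state $\tau_+$ with $D(\tau_+\|\sigma)<D(\tau\|\sigma)+\varepsilon$, and a neighborhood $U$ of $\tau_+$, such that each state $\omega\in U$ is sent to $\tau$ by some channel fixing $\sigma$.
\end{lemma}

\begin{proof}
If $\tau=\sigma$, use the constant channel. Otherwise define $\tau_+$ by $\tau=\lambda\tau_++(1-\lambda)\sigma$, with $\lambda<1$ close to $1$. Choose a Hermitian $A$ in the span of $1$ and $\tau_+-\sigma$ with $\tr A\sigma=0$ and $\tr A\tau_+=1$. For $\omega$ near $\tau_+$ put
\[
E=\frac{\lambda(\tau_+-\omega)}{(1-\lambda)\tr A\omega},\qquad M(Y)=\sigma\tr Y+E\tr AY .
\]
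The map $M$ measures $A$ and prepares $\sigma+aE$ on the outcome $a$. Since $E$ is small and traceless, $M$ is a channel. The channel $\lambda\,\mathrm{id}+(1-\lambda)M$ fixes $\sigma$ and sends $\omega$ to $\tau$.
\end{proof}

The next lemma is a uniform version of the standard test-and-prepare conversion based on Stein's lemma \cite{HP,Matsumoto}. We prove it with typical projectors, as in \cite{BS}.

\begin{lemma}\label{L2}
Let $\sigma,\tau$ be invertible and $\gamma>0$. There is an $n$ with the following property. For any states $\omega_1,\dots,\omega_n$ with $D(\omega_i\|\sigma)\geq D(\tau\|\sigma)+\gamma$, some channel fixing $\sigma^{\otimes n}$ sends $\omega_1\otimes\dots\otimes\omega_n$ to a state whose $n$ marginals all equal $\tau$.
\end{lemma}

\begin{proof}
Take $\tau_+$ and $U$ from Lemma \ref{L1} with $\varepsilon=\gamma/2$, and let $\delta=\gamma/10$. Write $\Omega=\bigotimes_i\omega_i$, $\Sigma=\sigma^{\otimes n}$, $Y=\tau_+^{\otimes n}$ and $H(\omega)=-\tr\omega\log\omega$. Define the spectral projectors
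\begin{align*}
P&=\{\Omega\geq e^{-\sum_iH(\omega_i)-n\delta}\},&Q&=\{\Sigma\leq e^{\sum_i\tr\omega_i\log\sigma+n\delta}\},\\
P'&=\{Y\leq e^{-nH(\tau_+)+n\delta}\},&Q'&=\{\Sigma\geq e^{n\tr\tau_+\log\sigma-n\delta}\}.
\end{align*}
In the state $\Omega$, each of $\log\Omega$ and $\log\Sigma$ is a sum of $n$ independent variables, with variances bounded in terms of $\sigma$ and the dimension. By Chebyshev's inequality, $\tr\Omega P$ and $\tr\Omega Q$ tend to $1$ as $n\to\infty$, uniformly in the $\omega_i$. Likewise $\tr YP'$ and $\tr YQ'$ tend to $1$. In the Hilbert--Schmidt norm,
\[
\|(1-PQ)\Omega^{1/2}\|_2\leq\|(1-P)\Omega^{1/2}\|_2+\|(1-Q)\Omega^{1/2}\|_2\to0,
\]
and in the same way $\|(1-Q'P')Y^{1/2}\|_2\to0$.

Consequently the test $T=QPQ$ has $\tr\Omega T\to1$. The normalized state $Y'=Q'P'YP'Q'/Z$ has $Z\to1$ and $\|Y'-Y\|_1\to0$. Since the rank of $P$ is at most $e^{\sum_iH(\omega_i)+n\delta}$, the definitions give
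\begin{align*}
\beta:=\tr\Sigma T&\leq e^{-\sum_iD(\omega_i\|\sigma)+2n\delta},\\
ZY'&\leq e^{-nH(\tau_+)+n\delta}Q'\leq e^{nD(\tau_+\|\sigma)+2n\delta}\,\Sigma .
\end{align*}
Hence $\beta Y'\leq Z^{-1}e^{-n\delta}\Sigma\leq\Sigma/2$ for large $n$, and $Y''=(\Sigma-\beta Y')/(1-\beta)$ is a state.

Perform the test $T$, and prepare $Y'$ if it succeeds and $Y''$ if it fails. This channel fixes $\Sigma$. It sends $\Omega$ to a state whose distance from $Y$ tends to zero, uniformly in the $\omega_i$. For large $n$ every marginal therefore lies in $U$. Apply the channel of Lemma \ref{L1} to each factor.
\end{proof}

\subsection{From many copies to one}

For a given prior, say that $\rho$ \emph{approaches} $\tau$ if chains take $\rho$ to states arbitrarily close to $\tau$, with the same prior. A fixed chain acts continuously on the state, so this relation is transitive.

\begin{lemma}\label{L3}
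Let $\sigma,\tau$ be invertible, and let $\omega(t)=(1-t)\rho+t\tau$. If $D(\omega(t)\|\sigma)>D(\tau\|\sigma)$ for $0\leq t<1$, then $\rho$ approaches $\tau$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. By compactness there are $\gamma,r\in(0,1)$ such that
\begin{equation}
D(\omega\|\sigma)\geq D(\tau\|\sigma)+\gamma \label{gap}
\end{equation}
for all states $\omega$ within distance $r$ of $\{\omega(t):0\leq t\leq1-\varepsilon\}$. Take $n$ from Lemma \ref{L2}, and \emph{then} choose $0<\kappa<r/(2n)$.

Let $\mathcal H$ be the space of the system. Adjoin a register with space $\mathbb C\oplus\mathcal H^{\otimes n}$, and write $W(Y)=(1-\kappa)\oplus\kappa Y$. The register is idle with probability $1-\kappa$ and otherwise has $n$ slots. (Registers of copies with a control flag are familiar from catalysis \cite{Duan,SS}.) Both its prior and its initial state are $W(\sigma^{\otimes n})$, so adjoining it is a move (\ref{ch}).

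Consider the unitary that does nothing if the register is idle, and otherwise swaps the system with slot $i$. It fixes the joint prior. Follow it by decorrelating the system from the register. The effect of this \emph{exchange} is
\begin{equation}
\omega\otimes W(Y)\longmapsto\big[(1-\kappa)\omega+\kappa Y_i\big]\otimes W\big(\omega\otimes\tr_iY\big), \label{exch}
\end{equation}
where $Y_i$ is the $i$th marginal of $Y$, and the last $\omega$ occupies slot $i$. The marginals of the other slots do not change. A \emph{sweep} consists of the exchanges $i=1,\dots,n$. By (\ref{exch}), a sweep leaves in the slots the tensor product of the $n$ states that the system had just before these exchanges.

In the first sweep each $Y_i$ is $\sigma$. The system stays within $2n\kappa<r$ of $\rho$, ending in a state $\rho_*$, and the states left in the slots satisfy (\ref{gap}).

Now alternate two operations. First, if the register is not idle, apply to the slots the channel of Lemma \ref{L2} for their current contents; this fixes the prior. Then perform a sweep. Each slot has marginal $\tau$ when its turn comes. After $k$ exchanges, not counting the first sweep, the system is therefore in the state
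\[
(1-t_k)\rho_*+t_k\tau,\qquad t_k=1-(1-\kappa)^k .
\]
This is within $r$ of $\omega(t_k)$. As long as $t_k\leq1-\varepsilon$, the states left in the slots satisfy (\ref{gap}), and the procedure can continue. Stop at the first $k$ with $t_k>1-\varepsilon$ and discard the register. The system is then within $2\varepsilon$ of $\tau$.
\end{proof}

\begin{proof}[Proof of the Proposition]
By Lemma \ref{L1}, after replacing $\tau$ by $\tau_+$, it suffices to reach states arbitrarily close to $\tau$. Put
\[
\rho_s=(1-s)\sigma+s\rho,\qquad\tau_u=(1-u)\sigma'+u\tau,
\]
and let $f(s)=D(\rho_s\|\sigma)$ and $g(u)=D(\tau_u\|\sigma')$. Both functions are continuous, convex and nonnegative on $[0,1]$, and vanish at $0$. The function $g$ is smooth on $[0,1]$. The function $f$ is smooth on $(0,1)$, with $f'(s)\geq f(s)/s>0$. Since $f(1)>g(1)$, we can choose $s_0<1$ and $c>0$ with $f(s_0)>g(1)+c$. Define
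\[
s(u)=f^{-1}\big(f(s_0)-g(u)-cu\big),\qquad\pi(u)=\rho_{s(u)}\otimes\tau_u .
\]
This is a smooth path of invertible states, and $D(\pi(u)\|\sigma\otimes\sigma')=f(s_0)-cu$. A channel takes $(\rho,\sigma)$ to $(\pi(0),\sigma\otimes\sigma')$.

Replace the path by the polygon through the points $\pi(k/K)$. As $K\to\infty$, the derivative of $D$ along the polygon, with respect to $u$, tends uniformly to $-c$. For large $K$, then, $D$ strictly decreases along every edge. By Lemma \ref{L3} each vertex approaches the next. So $\pi(0)$ approaches $\pi(1)=\rho_{s(1)}\otimes\tau$, and we discard the first factor.
\end{proof}

\subsection{Histograms}

Here we prove Theorem \ref{T1}. Its first assertion is (\ref{tie}).

Assume (\ref{cond}). We claim that relabelings and decorrelations lead from $p$ to $p'$ through a finite sequence of histograms. If $p'$ is strictly positive, this is the Proposition together with Section \ref{noise}.

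In general, let $a=|p'>0|$, and choose a set $B\supset\{p>0\}$ of measure $a$. Redrawing each point of $B$ uniformly from $B$, with probability $\eta$, is a classical channel. It replaces $p$ by $(1-\eta)p+\eta1_B/a$, and for small $\eta$ the first inequality in (\ref{cond}) survives. After relabeling, we may thus assume that both densities are positive exactly on the strip $x_1<a$.

Stretch this strip onto the square by $\hat p(x_1,x_2)=a\,p(ax_1,x_2)$. Since $D[\hat p]=D[p]+\log a$, the claim applies to the positive histograms $\hat p$ and $\hat p'$. Stretching commutes with decorrelation, and a relabeling of the strip extends to $X$ by the identity. This proves the claim.

By (\ref{tie}) and Axiom B, no step of the sequence lowers the preference. Since $D$ changes, at least one step is a nontrivial decorrelation. Hence $p'\succ p$.

For the last assertion, recall that
\begin{equation}
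D[p]=D[p^\otimes]+\int dx\,p\log\frac{p}{p^\otimes}, \label{mi}
\end{equation}
where the last term is positive unless $p=p^\otimes$. Also $\{p>0\}\subset\{p^\otimes>0\}$. The following rankings therefore obey Axioms A and B.
\begin{itemize}
\item If $D[p']>D[p]$, rank by entropy.
\item If $|p'>0|<|p>0|$, rank by the measure of the support, larger being better, and break ties by entropy.
\item If $D[p']=D[p]$, there is a value $v$ with $|p=v|>|p'=v|$, because $p'$ is not a relabeling of $p$. Rank by entropy, and break ties of finite entropy by the measure of the set where the density equals $v$.
\end{itemize}
In each case $p\succ p'$. \qed

\subsection{Arbitrary densities}\label{general}

Here we prove Theorem \ref{T2}. The entropy ranking obeys Axiom A trivially, Axiom B by (\ref{mi}), and Condition C by Fatou's lemma.

Conversely, take a ranking with these properties. Under either form of Axiom A we have (\ref{tie}) and (\ref{law}), so (\ref{cond}) implies $p'\succ p$ for histograms.

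Let $\bar p_n$ be obtained by averaging $p$ over the cells of the $n$th dyadic partition of $X$. In (\ref{pad}), let $w_j$ be the measure of the $j$th cell, and let $\varphi_j$ be distributed like $p$ on that cell. Then $P$ is distributed like $p$, and $P^\otimes$ like $\bar p_n$. Hence $\bar p_n\succsim p$. Moreover $\bar p_n\to p$ in $L^1$, and $D[\bar p_n]\uparrow D[p]$ by Jensen's inequality and Fatou's lemma. If $h$ is a positive histogram with $D[h]<D[p]$, we obtain $h\succ\bar p_n\succsim p$ for large $n$.

Suppose that $D[p']\leq D[p]$. If $D[p]=0$, then $p=p'=1$. Otherwise consider the positive histograms
\begin{equation}
h_n=(1-1/n)\,\bar p'_n+1/n. \label{approx}
\end{equation}
They converge to $p'$. By convexity $D[h_n]\leq(1-1/n)D[\bar p'_n]<D[p]$. Hence $h_n\succ p$, and Condition C gives $p'\succsim p$.

If $D[p']<D[p]$, choose a positive histogram $h$ with $D[p']<D[h]<D[p]$. Then $p'\succsim h\succ p$. \qed

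\section{Does the argument extend to quantum states?}

It does, provided that insensitivity to coordinates is replaced by data processing. Consider a transitive relation $\succsim$ on finite-dimensional quantum systems. Assume that the outcome of each move (\ref{ch}) or (\ref{dec}) is at least as good as its starting point. Assume also that (\ref{dec}) is a strict improvement unless $\rho_{12}$ is a product.

\begin{theorem}\label{T3}
If $\tau$ is invertible and $D(\tau\|\sigma')<D(\rho\|\sigma)$, then $(\tau,\sigma')\succ(\rho,\sigma)$. If in addition all the sets $\{\tau:(\tau,\sigma')\succsim(\rho,\sigma)\}$ are closed, then for all systems
\[
(\tau,\sigma')\succsim(\rho,\sigma)\iff D(\tau\|\sigma')\leq D(\rho\|\sigma).
\]
\end{theorem}

\begin{proof}
The Proposition gives the first assertion with $\succsim$ in place of $\succ$. For strictness, take a positive classical product state, with a product prior, whose value of $D$ lies strictly between the two given values. Correlate it slightly without changing its marginals. This gives a system $b$ with $(\tau,\sigma')\succsim b^\otimes\succ b\succsim(\rho,\sigma)$.

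Now assume closure, and let $D(\tau\|\sigma')\leq D(\rho\|\sigma)$ with $\tau$ arbitrary. If both values vanish, a constant channel gives $(\tau,\sigma')\succsim(\rho,\sigma)$. Otherwise apply the Proposition to $(1-u)\sigma'+u\tau$ and let $u\uparrow1$. If the inequality is strict, insert a system with an invertible state and an intermediate value of $D$, and use the first assertion.
\end{proof}

Strict improvement was used only to obtain strict conclusions. Without it we get the following. \emph{A real function $F(\rho\|\sigma)$ that is lower semicontinuous in $\rho$, and does not increase under (\ref{ch}) or (\ref{dec}), is a nondecreasing function of $D(\rho\|\sigma)$.} The axioms of \cite{WGE} imply these hypotheses. Beyond that, additivity serves only to make the function linear.

\section{Remarks on the hypotheses}

\subsection{Nothing else can be dropped}

The ranking by $-\int p^2$ obeys Axiom A and Condition C. The ranking by $S[p|1]+\int dx\,x_1\,p(x)$ obeys Axiom B and Condition C. The last two rankings in the proof of Theorem \ref{T1} obey both axioms. None of these is the entropy ranking.

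\subsection{Two readings of independence}

Uffink \cite{Uffink} observed that the R\'enyi entropies are admissible if only product distributions are allowed to compete. Axiom B is the stronger reading, which Jizba and Korbel \cite{JK26} call the independent-coupling selection rule. They show that it selects the logarithmic entropy within the R\'enyi family. Theorem \ref{T2} shows that it does so among all invariant, closed rankings.

\subsection{Data processing}

Classically, data processing was a consequence of the axioms (Section \ref{noise}). In Theorem \ref{T3} it cannot be weakened to invariance under unitaries and under adjoining a system in its prior state. To see this, rank every commuting pair above every noncommuting pair, and use entropy within each class. This ranking is closed and has those invariances. It also favors decorrelation, because a state commuting with $\sigma_1\otimes\sigma_2$ has marginals commuting with $\sigma_1$ and $\sigma_2$.

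\section{Does the second entropy need locality?}

Caticha also considered replacing independence by the preservation of marginals, and obtained the reversed relative entropy \cite[Section 6]{Caticha}. Here too locality can be omitted. In this section all densities are positive almost everywhere, and Condition C is understood within that class.

\subsection{The alternative axiom}

Let $m$ be a prior density on $X$, possibly correlated, and let $\Gamma$ be a measurable bijection carrying the uniform distribution to $m$. A posterior $p$ for the prior $m$ is represented in our coordinates by the density $(p/m)\circ\Gamma$.

\medskip
\textbf{Axiom B$'$: Subsystem marginals.} \emph{For every prior $m$, the posterior $m_1\otimes m_2$ is at least as good as any other product $p_1\otimes p_2$. It is strictly better if $\log m$, $\log p_1$ and $\log p_2$ are bounded.}
\medskip

\begin{theorem}\label{T4}
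A ranking obeys Axioms A and B$'$ and Condition C if and only if it is the ranking by $\tilde S[p]=\int dx\,\log p$.
\end{theorem}

\subsection{Proof}

Write $\tilde D=-\tilde S\in[0,\infty]$. The ranking by $\tilde S$ is invariant, and it is closed by Fatou's lemma. It obeys Axiom B$'$ because
\[
D(m\|p_1\otimes p_2)=D(m\|m_1\otimes m_2)+D(m_1\|p_1)+D(m_2\|p_2).
\]

For the converse, (\ref{law}) holds as before. We may therefore regard a density as a positive random variable of mean one on any atomless standard probability space, and enlarge that space as needed. Expectations $\langle\cdot\rangle$ refer to the prior.

\medskip\noindent\emph{Step 1: correcting a marginal.} For a density $p$ and a finite partition $\mathcal B=\{B_j\}$, we claim that
\begin{equation}
p/\langle p|\mathcal B\rangle\succsim p. \label{jeff}
\end{equation}
The left side is obtained from $p$ by Jeffrey's rule \cite{Jeffrey}. Use (\ref{pad}) with $w_j=\langle p1_{B_j}\rangle$, and with $\varphi_j$ distributed like $1/p$ under the probability $p1_{B_j}/w_j$. Take the resulting density as the prior $m$. Then $m_2=1$, and $m_1=1/\langle p|B_j\rangle$ on $J_j$. Under $m$, the pair $(j,1/m)$ is distributed like the pair $(j,p)$ under the original prior. Axiom B$'$ with $p_1=p_2=1$ now gives (\ref{jeff}). The preference is strict if $p$ is a histogram and $\langle p|\mathcal B\rangle\neq1$.

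\medskip\noindent\emph{Step 2: following a path.} Let $p_u=p\,e^{\psi_u}$, $0\leq u\leq1$, be densities. Suppose that $\psi_0=0$, that $u\mapsto\psi_u$ is Lipschitz in $L^\infty$, and that $\langle\psi_u\rangle=cu$ with $c>0$. (In this step and the next, the subscript on $p$ is the path parameter.) We claim that some $F\succsim p$ satisfies
\begin{equation}
\|F-p_1\|_1\leq(e^{5c}-1)^{1/2}. \label{path}
\end{equation}
For large $K$ and $0\leq k<K$, put
\[
r_k=\frac{p_{(k+1)/K}}{p_{k/K}},\qquad\varepsilon_k=\Big(1-\frac1{\langle r_k\rangle}\Big)^{1/2},\qquad g_k=\frac{1-r_k/\langle r_k\rangle}{\varepsilon_k}.
\]
Uniformly, $r_k=1+O(1/K)$ and $\varepsilon_k^2=c/K+O(1/K^2)$. Thus $|g_k|\leq1$ and $\varepsilon_k\leq1/2$. Direct calculation gives $\langle g_k\rangle=0$ and $\langle p_{k/K}\,g_k\rangle=\varepsilon_k$.

Adjoin signs $\xi_k=\pm1$ which, given the original point $x$, are independent with means $g_k(x)$. Define $F_0=p$ and $F_{k+1}=F_k/(1+\varepsilon_k\xi_k)$. Given $x$, the factor $1/(1+\varepsilon_k\xi_k)$ has mean $(1-\varepsilon_kg_k)/(1-\varepsilon_k^2)=r_k$. So $\langle F_k|x\rangle=p_{k/K}$ and $\langle F_k\xi_k\rangle=\varepsilon_k$. Since each sign is unbiased, $\langle F_k|\xi_k\rangle=1+\varepsilon_k\xi_k$. Hence $F_{k+1}\succsim F_k$ by (\ref{jeff}).

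The conditional second moment of the same factor, divided by $r_k^2$, is
\[
1+\frac{\varepsilon_k^2(1-g_k^2)}{(1-\varepsilon_kg_k)^2}\leq1+4\varepsilon_k^2 .
\]
Given $x$, the ratio $F_K/p_1$ therefore has mean one and variance at most $e^{5c}-1$, once $K$ is large. By the Cauchy--Schwarz inequality, $F=F_K$ satisfies (\ref{path}).

\medskip\noindent\emph{Step 3: reaching a histogram.} Let $h$ be a positive histogram with $\tilde D[h]<\tilde D[p]$. We show that $h\succsim p$. Let $\phi$ be $\log p$ truncated to $[-M,M]$, and define
\begin{align*}
p^{[s]}&=\frac{pe^{-s\phi}}{\langle pe^{-s\phi}\rangle},&G(s)&=\Big\langle\log\frac{p^{[s]}}p\Big\rangle,\\
h^{[u]}&=\frac{h^u}{\langle h^u\rangle},&L(u)&=-\langle\log h^{[u]}\rangle .
\end{align*}
Both $G$ and $L$ are smooth and vanish at $0$. The function $L$ is convex and nonnegative, with $L(1)=\tilde D[h]$. For $0\leq s<1$ we have $G'(s)=\operatorname{Cov}(p^{[s]},\phi)>0$, because $p^{[s]}$ is a strictly increasing function of $p$, while $\phi$ is a nondecreasing and nonconstant one.

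As $M\to\infty$, we have $-\langle\phi\rangle\to\tilde D[p]$, and $\langle pe^{-\phi}\rangle\to1$ by dominated convergence. Hence $G(1)\to\tilde D[p]$. Fix $M$ with $G(1)>L(1)$. For small $c>0$, define on $X\times X$
\[
p_u=p^{[s(u)]}\otimes h^{[u]},\qquad s(u)=G^{-1}\big(L(u)+cu\big).
\]
This path starts at $p\otimes1\sim p$ and meets the hypotheses of Step 2. Letting $c\to0$, Condition C gives $q\otimes h\succsim p$, where $q=p^{[s_*]}$ and $s_*=G^{-1}(L(1))$.

Apply (\ref{jeff}) to the dyadic partitions of the first factor, to get $(q/\bar q_n)\otimes h\succsim p$. The densities $q/\bar q_n$ tend to $1$ almost everywhere, and hence in $L^1$ by Scheff\'e's lemma. Thus $h\sim1\otimes h\succsim p$.

\medskip\noindent\emph{Step 4: conclusion.} The functional $\tilde D$ is convex and does not increase under averaging over cells. So the approximation (\ref{approx}) shows, as in Section \ref{general}, that $\tilde D[p']\leq\tilde D[p]$ implies $p'\succsim p$.

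If the inequality is strict, choose a positive histogram $h$ with $\tilde D[h]$ strictly between the two values. Choose a partition on whose cells the means of $h$ are close to $1$ but not all equal to $1$. Then $p'\succsim h/\langle h|\mathcal B\rangle\succ h\succsim p$. \qed

\section{Conclusions}

Once coordinates are irrelevant, the decision to preserve independence fixes the entire ranking, and so does the decision to preserve marginals. Locality and additivity are properties of the resulting entropies, and need not be postulated. Without any regularity assumption, the only other quantity that can override the entropy of histograms is the size of the support. This is an ordinal counterpart of the theorem of Acz\'el, Forte and Ng.

Our constructions subdivide the sample space arbitrarily finely, so they say nothing about a ranking defined only on one fixed finite set. The quantum result is confined to finite dimensions. We have also not addressed Caticha's question of whether a continuum of axioms interpolates between Axioms B and B$'$.

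\begin{thebibliography}{99}
\bibitem{SJ} J. E. Shore and R. W. Johnson, IEEE Trans. Inf. Theory \textbf{26}, 26 (1980).
\bibitem{Skilling} J. Skilling, in \emph{Maximum-Entropy and Bayesian Methods in Science and Engineering}, Vol. 1 (Kluwer, 1988), p. 173.
\bibitem{Caticha} A. Caticha, ``Relative entropy and inductive inference,'' MaxEnt 2003, AIP Conf. Proc. \textbf{707}, 75 (2004).
\bibitem{Csiszar} I. Csisz\'ar, Ann. Statist. \textbf{19}, 2032 (1991).
\bibitem{Vanslette} K. Vanslette, Entropy \textbf{19}, 664 (2017).
\bibitem{Caticha21} A. Caticha, ``Entropy, information, and the updating of probabilities,'' arXiv:2107.04529.
\bibitem{Tresor} R. Tr\'esor, T. van de Laar and B. de Vries, ``Reformulation invariance and the axiomatic foundations of inference,'' arXiv:2606.21551.
\bibitem{Uffink} J. Uffink, Stud. Hist. Philos. Mod. Phys. \textbf{26}, 223 (1995).
\bibitem{JK19} P. Jizba and J. Korbel, Phys. Rev. Lett. \textbf{122}, 120601 (2019).
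\bibitem{JK26} P. Jizba and J. Korbel, ``System independence and non-product models in maximum-entropy inference,'' arXiv:2612.12117.
\bibitem{AFN} J. Acz\'el, B. Forte and C. T. Ng, Adv. Appl. Prob. \textbf{6}, 131 (1974).
\bibitem{WGE} H. Wilming, R. Gallego and J. Eisert, ``Axiomatic characterization of the quantum relative entropy and free energy,'' arXiv:1702.08473.
\bibitem{Matsumoto} K. Matsumoto, ``Reverse test and characterization of quantum relative entropy,'' arXiv:1010.1030.
\bibitem{Longo} R. Longo, ``Axioms for relative entropy,'' arXiv:2611.21549.
\bibitem{Gour} G. Gour, ``A single physical principle determines quantum relative entropy,'' arXiv:2607.01712.
\bibitem{Mueller} M. P. M\"uller, Phys. Rev. X \textbf{8}, 041051 (2018).
\bibitem{RW} S. Rethinasamy and M. M. Wilde, ``Relative entropy and catalytic relative majorization,'' arXiv:1912.04254.
\bibitem{SS} N. Shiraishi and T. Sagawa, Phys. Rev. Lett. \textbf{126}, 150502 (2021).
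\bibitem{Fathi} A. Fathi, ``Le groupe des transformations de $[0,1]$ qui pr\'eservent la mesure de Lebesgue est un groupe simple,'' Israel J. Math. \textbf{29}, 302 (1978).
\bibitem{BG} Y. Brenier and W. Gangbo, ``$L^p$ approximation of maps by diffeomorphisms,'' Calc. Var. \textbf{16}, 147 (2003).
\bibitem{HP} F. Hiai and D. Petz, Commun. Math. Phys. \textbf{143}, 99 (1991).
\bibitem{BS} I. Bjelakovi\'c and R. Siegmund-Schultze, ``Quantum Stein's lemma revisited,'' arXiv:quant-ph/0307170.
\bibitem{Duan} R. Duan, Y. Feng, X. Li and M. Ying, Phys. Rev. A \textbf{71}, 042319 (2005).
\bibitem{Jeffrey} R. C. Jeffrey, \emph{The Logic of Decision} (McGraw-Hill, 1965).
\end{thebibliography}

\end{document}
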